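# Optimal Boosting under an Information-Based Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting algorithms such as InfoBoost and GiniBoost judge a weak hypothesis by its information gain. We ask what error can be guaranteed after $T$ iterations when a lower bound on the gain is all that is known, and we answer up to a constant factor. If the guaranteed gain is that of a symmetric hypothesis with edge $\gamma$, the optimal error for finite-valued weak hypotheses is $\Theta((1-\gamma^2)^{T/2}(1+T\gamma^2)^{-\beta})$. The exponent $\beta$ is explicit and depends on the entropy function. As $\gamma\to0$, it tends to $9/20$ for the Gini index and to $3/8$ for Shannon's entropy. It is $0$ for the entropy of Kearns and Mansour, and $1/2$ under the classical assumption on the edge. The same bounds hold for binary weak hypotheses unless the error is exponentially small in a power of $1/\gamma$. The optimum is attained by a smooth boosting algorithm.

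## 1 Introduction

Every iteration of boosting costs a call to the weak learner, so a basic question is how much accuracy $T$ calls can buy. Under the classical assumption, each weak hypothesis has *edge* $\gamma$, that is, error at most $1/2-\gamma/2$. For this case Freund [5] showed that boost-by-majority is optimal. Its error is a binomial tail, of order $\rho^T(1+T\gamma^2)^{-1/2}$ with $\rho=\sqrt{1-\gamma^2}$.

Information-based algorithms measure a weak hypothesis by the conditional entropy of the label instead. InfoBoost [2] and real AdaBoost [15] use the entropy of Kearns and Mansour [10] (KM entropy). Hatano's smooth algorithm GiniBoost [9] uses the Gini index, and its running time is bounded in terms of a lower bound $\Delta$ on the resulting *pseudo gain*. A hypothesis with edge $\gamma$ has pseudo gain at least $\gamma^2$, but so do some hypotheses with a much smaller edge.

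A lower bound on the gain is thus a weak learning assumption of its own, and we can ask what it is worth. Is pseudo gain $\gamma^2$ as good as edge $\gamma$? Does it matter which of the three entropy functions compared in [9] is used? To our knowledge, the best available bounds are the upper bound $\rho^T$ of [2, 15] and Freund's lower bound. They are the same for all three entropy functions, and their ratio is unbounded.

In this paper, we close this gap. The optimal error is $\Theta(\rho^T(1+T\gamma^2)^{-\beta})$, with $\beta$ as in Table 1. For the Gini index and Shannon's entropy, neither known bound is tight: InfoBoost's guarantee can be improved by an unbounded factor, yet no booster reaches the error of boost-by-majority. Our booster attains the optimal order of error $\varepsilon$ with $24/\varepsilon$-smooth distributions.

| guarantee | $1/(2\beta)$ | $\beta$ as $\gamma\to0$ |
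|---|---|---|
| edge [5] | $1$ | $1/2$ |
| Gini index | $1+\Lambda^2/\sinh^2\alpha$ | $9/20$ |
| Shannon's entropy | $1+\Lambda/\alpha$ | $3/8$ |
| KM entropy | $\infty$ | $0$ |

**Table 1.** The optimal exponents, where $\alpha=\frac12\ln\frac{1+\gamma}{1-\gamma}$ and $\Lambda=\coth\alpha-1/\alpha$.

The new exponents arise because the weak learner may skew a hypothesis, making one of its predictions more reliable than the other. This gives away some extra information, quadratic in the skew. It also pushes undecided examples toward the decision boundary, by an amount linear in the skew. The entropy function sets the exchange rate between the two effects.

We build on several earlier ideas. Time-dependent potentials that solve a differential equation come from drifting games [14, 6, 17]. Boosting by splitting and merging cells is due to Mansour and McAllester [13]. The variants closest to ours are BP.InfoBoost [16] and martingale boosting [11], which balances the labels in each cell. Our smoothing step is a form of the Bregman projection used in [3].

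Among related results, Bressan et al. [4] characterize which guarantees on the two types of error can be boosted, and [7] identifies the symmetric channels of a given capacity with extreme error exponents. Decay exponents other than $1/2$ also occur for controlled martingales [8, 1], where the variance is controlled. In our problem, the adversary pays for drift.

## 2 Preliminaries

### 2.1 Learning Model

Let $D$ be a distribution over an instance space $\mathcal X$, and let $f:\mathcal X\to\{-1,+1\}$ be the target. A *weak hypothesis* is a measurable function on $\mathcal X$ with finitely many values. It is *binary* if it has at most two values. An *entropy function* is a concave function $E$ on $[0,1]$ with $E(q)=E(1-q)$, $E(0)=0$ and $E(1/2)=1$. The *gain* of $h$ under a distribution $Q$ is

$$\Delta_Q(h)=1-\sum_j Q(h=j)\,E\big(Q(f=+1\mid h=j)\big).$$

For the Gini index $E(q)=4q(1-q)$ and binary $h$, this is the pseudo gain of [9].

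In iteration $t=1,\dots,T$, the booster chooses a distribution $D_t$ that has a density with respect to $D$. The weak learner returns any $h_t$ with $\Delta_{D_t}(h_t)\ge\Delta$. The final hypothesis may be any function of $(h_1(x),\dots,h_T(x))$, and its error is measured under $D$. We call $D_t$ *$\lambda$-smooth* if its density is at most $\lambda$.

The booster knows $T$, $\Delta$, $f$ and $D$. This covers the subsampling framework, where $D$ is uniform over a labeled sample. Let $\mathrm{opt}(T,\Delta)$ be the infimum of the errors that a booster can guarantee for all $(\mathcal X,D,f)$ and all weak learners. Let $\mathrm{opt}_2(T,\Delta)\le\mathrm{opt}(T,\Delta)$ be the same quantity for binary weak hypotheses.

### 2.2 Entropy Functions

The KM entropy is $2\sqrt{q(1-q)}$. We express other entropy functions through it, writing $E(q)=\phi(2\sqrt{q(1-q)})$.

**Definition 1** An entropy function is *regular* if $E''<0$ on $(0,1)$, and $\phi$ is continuous on $[0,1]$ and infinitely differentiable on $(0,1]$, with $\phi'>0$ and $\phi''>0$ there.

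The Gini index is regular, with $\phi(Z)=Z^2$. So is Shannon's entropy, for which $Z=\operatorname{sech}x$ gives

$$\phi'(Z)=\frac{x}{\ln2\cdot\sinh x},\qquad \frac{Z\phi''(Z)}{\phi'(Z)}=\frac{\coth x-1/x}{\tanh x}.$$

The KM entropy is not regular, and we treat it separately in Proposition 3.

### 2.3 Our Assumption and Technical Goal

We fix a regular $E$ and a number $\gamma_0<1$. All constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $E$ and $\gamma_0$. We write $\Delta=1-E((1+\gamma)/2)$ with $0<\gamma\le\gamma_0$. With $\alpha$ and $\Lambda$ as in Table 1, we have $\gamma=\tanh\alpha$, $\rho=\operatorname{sech}\alpha$ and $1-\Delta=\phi(\rho)$. Define

$$k=\frac{\gamma^2\rho\,\phi''(\rho)}{\phi'(\rho)},\qquad p=1+\Lambda^2\Big(\frac1k-1\Big),\qquad\beta=\frac1{2p},\qquad\Gamma=\frac{\rho^T}{(1+T\gamma^2)^{\beta}}.$$

Our goal is to prove that $\mathrm{opt}(T,\Delta)=\Theta(\Gamma)$. The Gini index has $k=\gamma^2$ and Shannon's entropy has $k=\gamma\Lambda$, which gives their entries in Table 1.

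The condition $E''((1+\gamma)/2)<0$ is equivalent to $k<1$. By compactness,

$$\alpha,\Lambda=\Theta(\gamma),\qquad k=\Theta(\gamma^2),\qquad 1-k=\Theta(1),\qquad 1<p=O(1).$$

## 3 An Optimal Smooth Booster

### 3.1 Derivation

If a set has positive mass $\mu_+$ and negative mass $\mu_-$, we call $\frac12\ln(\mu_+/\mu_-)\in[-\infty,\infty]$ its *bias*. We will give a set of bias $z$ the potential $\sqrt{\mu_+\mu_-}\,u(z)$. The choice $u=1$ corresponds to the KM entropy, and the improvement will come from a better $u$.

We describe a split of the set by an *experiment* $P=(P_+,P_-)$, the pair of distributions of the outcome given the label. Let $\nu_j=\sqrt{P_+(j)P_-(j)}$ and $a_j=\frac12\ln(P_+(j)/P_-(j))$. After the split, the total potential is $\sqrt{\mu_+\mu_-}\,Pu(z)$, where

$$Pu(z)=\sum_{j:\,\nu_j>0}\nu_j\,u(z+a_j).$$

Suppose that the labels are reweighted to have bias $b$. Let $\pi_j$ be the probability of outcome $j$, and let $x_j=b+a_j$ be its bias. Let $H_b(P)$ be the conditional entropy of the label given the outcome. Then

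$$\sum_j\pi_j\tanh x_j=\tanh b,\qquad\pi_j\operatorname{sech}x_j=\frac{\nu_j}{\cosh b},\qquad H_b(P)=\sum_j\pi_j\,\phi(\operatorname{sech}x_j).\tag{1}$$

Since $E$ is concave, $H_b(P)$ is a concave function of $\tanh b$.

**Definition 2** A positive smooth function $u$ on $\mathbb R$ is *$\xi$-flat* if $|u^{(j)}|\le\xi^ju$ for $j=1,\dots,4$. We write

$$\mathcal L_pu=\frac12\Big(\frac{u''}u+(p-1)\Big(\frac{u'}u\Big)^2\Big).$$

The key lemma bounds the potential after an arbitrary split in terms of its conditional entropy. Its proof, which gives $w$ explicitly, is in the Appendix.

**Lemma 1** There is a constant $\xi_0\in(0,1/2]$ with the following property. Let $u$ be $\xi$-flat with $\xi\le\xi_0$, let $z\in\mathbb R$, and let $b=-\alpha\Lambda\,u'(z)/u(z)$. Then there is a positive number $w=1+O(\xi)$ such that, for every experiment $P$,

$$\frac{Pu(z)}{u(z)}\le\rho\exp\big(\alpha^2\mathcal L_pu(z)+O(\gamma^2\xi^3)\big)+w\,\frac{H_b(P)-\phi(\rho)}{\phi'(\rho)}.$$

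So the booster should tilt the labels slightly, and its potential should solve $\partial_\tau\ln u=\mathcal L_pu$, where $\tau$ measures the remaining time. By the Cole–Hopf substitution, this is the heat equation for $u^p$. Let $G$ be a standard normal variable, let $\omega_i(z)=(1+z^2)^{-i}$ for $i=1,2$, and define

$$u_{i,\tau}(z)=\big(\mathbf E\,\omega_i(z+\sqrt\tau\,G)\big)^{1/p}\le1 .$$

The next lemma uses only $1\le p=O(1)$.

**Lemma 2** There is a constant $c\ge1$ such that the following hold for $\tau\ge3$, with $\xi_\tau=c\sqrt{(\ln\tau)/\tau}$.

(i) $u_{i,\tau}$ is $\xi_\tau$-flat.

(ii) $u_{i,\tau+v}=u_{i,\tau}\exp(v\mathcal L_pu_{i,\tau}+O(v\xi_\tau^3))$ for $0<v=O(1)$.

(iii) $u_{i,\tau}(0)=\Theta(\tau^{-1/(2p)})$. For constant $\tau$, $u_{i,\tau}(z)=\Theta((1+z^2)^{-i/p})$.

*Proof.* Let $F=u_{i,\tau}^p$. We use

$$\tfrac14(1+y^2)^{-2}\le\omega_i(z+y)/\omega_i(z)\le4(1+y^2)^2.\tag{2}$$

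In particular, $F(z)=\Omega(\tau^{-2}\omega_i(z))$. Differentiating the Gaussian density gives

$$|F^{(j)}(z)|=O(\tau^{-j/2})\,\mathbf E\big[(1+|G|^j)\,\omega_i(z+\sqrt\tau G)\big]\qquad(j\le4).$$

The event $|G|\le10\sqrt{\ln\tau}$ contributes $O((\ln\tau)^{j/2}F(z))$ to the expectation. By (2), its complement contributes $O(\tau^{-2}\omega_i(z))=O(F(z))$. So $F$ is $O(\sqrt{(\ln\tau)/\tau})$-flat, and (i) follows by the chain rule.

Since $\partial_\tau F=F''/2$, we have $\partial_\tau\ln u_{i,\tau}=F''/(2pF)=\mathcal L_pu_{i,\tau}$ and

$$\partial_\tau^2\ln u_{i,\tau}=\big(F^{(4)}/F-(F''/F)^2\big)/(4p)=O(\xi_\tau^4).$$

As $\xi_\tau$ is decreasing, this proves (ii). Finally, $F(0)=\Theta(\tau^{-1/2})$ because $\omega_i$ is integrable, and the rest of (iii) follows from (2). □

Let $\tau_*$ be a sufficiently large constant. We will repeatedly use that, for $0<v=O(1)$,

$$\sum_{\tau\in\{\tau_*,\,\tau_*+v,\,\tau_*+2v,\dots\}}v\Big(\xi_\tau^3+\frac1{\tau\ln^2\tau}\Big)=O(1).\tag{3}$$

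### 3.2 Our Algorithm

The algorithm, GainBoost, is given in Figure 1. It keeps a measure $\mu\le D$ and a partition of $\mathcal X$ into cells. For a cell $C$, let $\mu_y(C)=\mu(C\cap\{f=y\})$ and let $z_C$ be its bias under $\mu$. The cell is *mixed* if both masses are positive. We put

$$\tau_t=\tau_*+(T-t)\alpha^2,\qquad V_t(C)=\sqrt{\mu_+(C)\mu_-(C)}\;u_{1,\tau_t}(z_C),\qquad I=\int\ln\frac{dD}{d\mu}\,dD,$$

with $V_t(C)=0$ if $C$ is not mixed. The *current hypothesis* predicts the $\mu$-majority label in each cell.

> **GainBoost**$(T,\gamma,\varepsilon)$
>
> 1. Let $\mu=D$, and let $\mathcal X$ be the only cell.
> 2. For $t=1,\dots,T$:
>
>    a) If the current hypothesis has error at most $\varepsilon$ under $D$, output it and stop.
>
>    b) For each mixed cell $C$, obtain $b_C$ and $w_C$ from Lemma 1 with $u=u_{1,\tau_t}$ and $z=z_C$. Let $D_t$ give $C$ mass proportional to $w_CV_t(C)$ and bias $b_C$. Within each label of $C$, let $D_t$ be proportional to $\mu$. Other cells get mass $0$.
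>
>    c) Let $U=\{dD_t/dD>24/\varepsilon\}$. If $D(U)>0$, halve $\mu$ on $U$ and return to a).
>
>    d) Obtain $h_t$ for $D_t$, and split every cell by the value of $h_t$.
>
>    e) Let $L=\lceil\ln(T/\Gamma)+2I/\varepsilon\rceil$. Divide $[-\infty,\infty]$ into $[-\infty,-L)$, $[L,\infty]$, and $2LT$ intervals of length $1/T$. Merge cells whose biases lie in the same interval. Cells of measure zero join any other cell.
>
> 3. Output the current hypothesis.

**Fig. 1.** GainBoost

**Theorem 1** Let $\varepsilon=c_0\Gamma$ for a sufficiently large constant $c_0$. Then GainBoost terminates, gives only $24/\varepsilon$-smooth distributions to the weak learner, and outputs a hypothesis of error at most $\varepsilon$. If $\varepsilon<1/2$, this hypothesis is a branching program over the weak hypotheses, of depth at most $T$ and width $O(T\ln(T/\varepsilon))$.

*Proof.* If $\varepsilon\ge1/2$, the algorithm stops at once, so let $\varepsilon<1/2$. Step b) is reached only if some cell is mixed, so $D_t$ is well defined. Step c) ensures smoothness. Let $\Phi=\sum_CV_t(C)$, where $t$ is the number of weak hypotheses received so far. We follow the quantity $\Phi e^{2I/\varepsilon}$ through iteration $t$.

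*Halving.* Both $w_C$ and $V_t(C)/V_{t-1}(C)$ are $1+O(\xi_{\tau_*})$. Hence $D_t(C)\le2V_{t-1}(C)/\Phi$. By flatness,

$$\frac{\partial\ln V_{t-1}(C)}{\partial\ln\mu_y(C)}\ge\frac{1-\xi_{\tau_*}}2\ge\frac14 .$$

For a mixed cell, let $s_C=\max_y\mu_y(C\cap U)/\mu_y(C)$. Halving multiplies $V_{t-1}(C)$ by at most $(1-s_C/2)^{1/4}\le1-s_C/8$. Since $D_t(U)\le\sum_CD_t(C)s_C$, it multiplies $\Phi$ by at most

$$1-D_t(U)/16\le e^{-3D(U)/(2\varepsilon)}.$$

It increases $I$ by $D(U)\ln2$. As $2\ln2<3/2$, the quantity $\Phi e^{2I/\varepsilon}$ does not increase.

*Splitting.* Let $P^C$ be the experiment that $h_t$ induces on a mixed cell $C$. It is the same under $\mu$ and under $D_t$. Further conditioning does not increase a concave entropy, so

$$\sum_CD_t(C)H_{b_C}(P^C)\le1-\Delta_{D_t}(h_t)\le\phi(\rho).$$

Multiply the inequality of Lemma 1 by $V_t(C)$ and sum over the mixed cells. By the choice of $D_t(C)$, the last terms have a nonpositive sum. By Lemma 2(ii), splitting therefore multiplies $\Phi$ by at most $\rho\exp(O(\gamma^2\xi_{\tau_t}^3))$.

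*Merging.* We have $V_t(C)=\mu(C)\psi(z_C)$, where $\psi(z)=u_{1,\tau_t}(z)/(2\cosh z)$. This function satisfies $|(\ln\psi)'|\le2$ and $\psi(z)\le e^{-|z|}$. The bias of a merged cell stays in its interval. So the short intervals increase their potential by a factor of at most $e^{2/T}$. The two outer cells contribute at most $e^{-L+2I/\varepsilon}\le\Gamma/T$ to $\Phi e^{2I/\varepsilon}$.

Initially $I=0$ and $\Phi=O(\tau_0^{-\beta})$, where $\tau_0=\Theta(1+T\gamma^2)$. By (3), at any time after $t$ completed iterations and before the next split,

$$\Phi e^{2I/\varepsilon}=O(\rho^t\tau_0^{-\beta}+\Gamma)=O(\rho^t\tau_0^{-\beta}).$$

Suppose that at such a time the current hypothesis errs on a set $B$ with $D(B)>\varepsilon$. Jensen's inequality gives $\mu(B)\ge D(B)e^{-I/D(B)}\ge\varepsilon e^{-I/\varepsilon}$. On the other hand, by flatness,

$$\mu(B)=\sum_C\sqrt{\mu_+(C)\mu_-(C)}\,e^{-|z_C|}\le\frac{\Phi}{u_{1,\tau_t}(0)}=O(\tau_t^\beta\Phi).$$

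Hence, with an implied constant independent of $c_0$,

$$\varepsilon e^{I/\varepsilon}=O\big(\rho^t(\tau_t/\tau_0)^\beta\big).\tag{4}$$

For $t=T$ the right side is $O(\Gamma)$, which is impossible if $c_0$ is large. This proves the error bound.

Inequality (4) also shows that $I=O(\varepsilon\ln(1/\varepsilon))$ whenever step b) is reached. So $L=O(\ln(T/\varepsilon))$, which bounds the width. In iteration $t$, the set $U$ is a union of some of the finitely many level sets of $(f,h_1,\dots,h_{t-1})$. Each halving in that iteration thus raises $I$ by at least a fixed positive amount, and the algorithm terminates. □

**Remark.** On a sample of size $m$, each halving raises $I$ by at least $(\ln2)/m$, so there are $O(m)$ halvings in total. For the Gini index, $\Lambda<\alpha/3$ implies $\beta>9/20$. The error is therefore $O((1-\Delta)^{T/2}(1+T\Delta)^{-9/20})$ for all $T$ and all $\Delta\le\gamma_0^2$.

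## 4 A Matching Lower Bound

For the lower bounds, let $D$ be uniform on $[0,1]$ and let the two labels be equally likely. Lyapunov's theorem [12] states that the range of a nonatomic $\mathbb R^d$-valued measure is convex. So any measurable set can be divided into countably many pieces in prescribed proportions, under $D$ and $D_t$ simultaneously.

To *perform* an experiment $P$ on a set, the weak learner divides its points of label $y$ in the proportions $P_y$. It does so separately for each combination of earlier outcomes. Given the label and the earlier outcomes, the new outcome then has distribution $P_y$ under both $D$ and $D_t$.

The weak learner will choose among experiments with varying skew.

**Definition 3** Let $0<\varrho<1$, $0<v=O(1)$ and $1\le p=O(1)$. Experiments $P^\eta$, defined for small $\eta\ne0$, form a *$(\varrho,v,p)$-family* if

$$\frac{P^\eta u}u=\varrho\exp\Big(v\mathcal L_pu-\frac{v(p-1)}2\Big(\eta-\frac{u'}u\Big)^2+O(v\xi^3)\Big)\tag{5}$$

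whenever $u$ is $\xi$-flat, $|\eta|\le\xi$, and $\xi$ is below a suitable constant.

**Lemma 3** Fix a $(\varrho,v,p)$-family and $n\ge1$, and let $\tau_t=\tau_*+(n-t)v$. There is a rule for choosing $\eta_1,\dots,\eta_n$, each from the preceding outcomes, with two properties.

(i) Any prediction of a uniform label from the outcomes of $P^{\eta_1},\dots,P^{\eta_n}$ has error $\Omega(\varrho^n\tau_0^{-1/(2p)})$.

(ii) Each $\eta_t$ takes $O(\ln^{3/2}\tau_0)$ values, and $|\eta_t|\ge1/(\sqrt{\tau_0}\ln\tau_0)$.

*Proof.* For a sequence $o$ of outcomes, let $\mu_y(o)$ be the joint probability of $o$ and label $y$, and let $z_o$ be its bias. Let $\sigma_t=1/(\sqrt{\tau_t}\ln\tau_t)$. After a sequence $o$ of length $t-1$, choose $\eta_t$ to be an odd multiple of $\sigma_t$ nearest to $u_{2,\tau_t}'(z_o)/u_{2,\tau_t}(z_o)$. Then $\sigma_t\le|\eta_t|\le2\xi_{\tau_t}$, which gives (ii).

Define $\Phi_{i,t}=\sum_{|o|=t}\sqrt{\mu_+(o)\mu_-(o)}\,u_{i,\tau_t}(z_o)$. By (5) and Lemma 2,

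$$\Phi_{1,t}\le\varrho\,e^{O(v\xi_{\tau_t}^3)}\,\Phi_{1,t-1},\qquad\Phi_{2,t}\ge\varrho\,e^{-O(v\xi_{\tau_t}^3+v\sigma_t^2)}\,\Phi_{2,t-1}.$$

By (3), $\Phi_{1,n}=O(\varrho^n\tau_0^{-1/(2p)})$ and $\Phi_{2,n}=\Omega(\varrho^n\tau_0^{-1/(2p)})$.

Now $u_{2,\tau_*}(z)/u_{1,\tau_*}(z)=O((1+z^2)^{-1/p})$. So for a large constant $z_*$, the sequences with $|z_o|>z_*$ contribute at most half of $\Phi_{2,n}$. Since $u_{2,\tau_*}\le1$, the least possible error is

$$\sum_{|o|=n}\sqrt{\mu_+(o)\mu_-(o)}\,e^{-|z_o|}\ge e^{-z_*}\Phi_{2,n}/2.\qquad\square$$

Next we construct a family whose gain is large enough however the booster weights the labels.

**Lemma 4** With $p$ as in Section 2.3, there is a $(\rho,\alpha^2,p)$-family of experiments with two outcomes such that $H_b(P^\eta)\le\phi(\rho)$ for all $b$.

*Proof.* Let $A$ be a large constant, and put

$$\zeta=-\frac{\alpha\Lambda(1-k)}k\,\eta,\qquad\bar\rho=\rho\exp\Big(-\frac{k\zeta^2}{2(1-k)}-A\gamma^2|\zeta|^3\Big).$$

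Note that $|\zeta|=\Theta(|\eta|)$. We take $\eta$ so small that $A|\zeta|\le1$. Then $\bar\rho=\rho(1+O(\gamma^2\zeta^2))$ uniformly in $A$.

Define $\delta>|\zeta|$ by $\cosh\delta=(\cosh\zeta)/\bar\rho$. The experiment has outcomes $\pm$ and probabilities $P^\eta_y(\pm)=\nu_\pm e^{ya_\pm}$, where

$$a_\pm=\zeta\pm\delta,\qquad\nu_\pm=\frac{\sinh(\delta\mp\zeta)}{\sinh2\delta}.$$

The probabilities sum to $1$ for each $y$. Also $\nu_++\nu_-=\bar\rho$ and $\nu_+\nu_-=(1-\bar\rho^2)/(4\sinh^2\delta)$.

*The entropy.* Let $Z=\operatorname{sech}(b+a_j)$, where $j$ has distribution $\pi$. By (1),

$$\mathbf EZ=\frac{\bar\rho}{\cosh b},\qquad\operatorname{Var}Z=\frac{(1-\bar\rho^2)\sinh^2(\zeta+b)}{\cosh^2b\,\big(\cosh^2\delta+\sinh^2(\zeta+b)\big)}.$$

Let $b_*=k\zeta/(1-k)$, and suppose that $|b-b_*|\le|\zeta|$. Both values of $Z$ are $\rho+O(|\zeta|)$, and $\operatorname{Var}Z=\gamma^2\rho^2(\zeta+b)^2(1+O(\zeta^2))$. Expanding $\phi$ to second order around $\mathbf EZ$ gives

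$$\begin{aligned}\frac{H_b(P^\eta)-\phi(\rho)}{\rho\,\phi'(\rho)}&=\ln\frac{\bar\rho}\rho-\frac{b^2}2+\frac k2(\zeta+b)^2+O(\gamma^2|\zeta|^3+b^4)\\&=-(A+O(1))\gamma^2|\zeta|^3-\frac{1-k+O(\zeta^2)}2\,(b-b_*)^2 ,\end{aligned}$$

with implied constants independent of $A$. For large $A$ and small $\zeta$, this is negative throughout the interval, and smaller at both endpoints than at $b_*$. By concavity in $\tanh b$, it is negative for all $b$.

*The potential.* The moments $m_i=\sum_j\nu_ja_j^i$ satisfy

$$m_1=-\bar\rho\tanh\zeta\,(\delta\coth\delta-\zeta\coth\zeta),\qquad m_2=\bar\rho(\delta^2-\zeta^2)+2\zeta m_1 .$$

Each of $F(x)=x\coth x$ and $F(x)=x^2$ is a smooth function of $\ln\cosh x$. Moreover $\ln\cosh\delta-\ln\cosh\zeta=\ln\cosh\alpha+O(\gamma^2\zeta^2)$. It follows that $F(\delta)-F(\zeta)=F(\alpha)-F(0)+O(\gamma^2\zeta^2)$, so

$$m_1=-\rho\alpha\Lambda\zeta+O(\gamma^2|\zeta|^3),\qquad m_2=\rho\alpha^2+O(\gamma^2\zeta^2).$$

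The $a_\pm$ are bounded, so $\sum_j\nu_j|a_j|^3=O(\gamma^2)$. Taylor's theorem now gives

$$\begin{aligned}\frac{P^\eta u}{\rho u}&=1-\frac{k\zeta^2}{2(1-k)}-\alpha\Lambda\zeta\frac{u'}u+\frac{\alpha^2}2\frac{u''}u+O(\gamma^2\xi^3)\\&=1+\frac{\alpha^2}2\Big(\frac{u''}u+(p-1)\Big(2\eta\frac{u'}u-\eta^2\Big)\Big)+O(\gamma^2\xi^3).\end{aligned}$$

Taking logarithms yields (5). □

**Theorem 2** $\mathrm{opt}(T,\Delta)=\Theta(\Gamma)$ for all $T\ge1$ and $0<\gamma\le\gamma_0$. The lower bound holds even for weak hypotheses with $O(\ln^{3/2}(2+T\gamma^2))$ values.

*Proof.* The upper bound is Theorem 1. For the lower bound, the weak learner performs the experiments of Lemma 4, following the rule of Lemma 3 with $n=T$. It returns $h_t=(\eta_t,\text{outcome})$. Under $D_t$, the conditional entropy given $h_t$ is an average of numbers $H_b(P^\eta)$, one for each value of $\eta_t$. So it is at most $\phi(\rho)=1-\Delta$. The final hypothesis is a function of the outcomes, and Lemma 3 applies. □

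Under the KM entropy, skew costs the weak learner nothing, and the polynomial factor disappears.

**Proposition 3** For the KM entropy, where $\rho=1-\Delta$, we have $\rho^{T+1}/2\le\mathrm{opt}_2(T,\Delta)\le\mathrm{opt}(T,\Delta)\le\rho^T$.

*Proof.* The error of real AdaBoost with domain-partitioning hypotheses is at most the product of their conditional KM entropies [15]. This gives the upper bound.

For the lower bound, the experiment in iteration $t$ marks a point of label $(-1)^t$ with probability $1-\rho^2$, and never marks the other label. Let $h_t$ indicate the mark. If the label $(-1)^t$ has probability $q$ under $D_t$, the conditional entropy is $2\rho\sqrt{q(1-q)}\le\rho$. The points that are never marked include mass at least $\rho^{T+1}/2$ of each label, and they all receive the same prediction. □

## 5 Binary Weak Hypotheses

We now prove the same lower bound for binary hypotheses, the setting of [9]. The weak learner will reveal a Poisson experiment a little at a time. Define

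$$\chi=\frac{\phi''(1)}{\phi'(1)},\qquad p_0=1+\frac1{9\chi},\qquad g(x)=\frac{2\,(1-\phi(\operatorname{sech}x))}{\phi'(1)}=x^2+O(x^4).$$

Then $p=p_0+O(\gamma^2)$. The Gini index has $\chi=1$, and Shannon's entropy has $\chi=1/3$. The function $g$ is nonnegative and increasing in $|x|$, and $\Delta=\phi'(1)g(\alpha)/2$. So if a set has mass $q$ and bias $x$ under $D_t$, its indicator has gain at least $\Delta$ provided that

$$q\,g(x)\ge g(\alpha).\tag{6}$$

**Lemma 5** Let $a=-2\eta/(3\chi)$ and $\lambda=1/(g(a)\cosh a)$. Let $P_y^\eta$ be the Poisson distribution with mean $\lambda e^{ya}$. These experiments form an $(e^{-1/2},1,p_0)$-family.

*Proof.* Here $\nu_j=e^{-\lambda\cosh a}\lambda^j/j!$ and $a_j=ja-\lambda\sinh a$. Let $Y=a_j$, where $j$ is Poisson with mean $\lambda$. Then

$$P^\eta u(z)=e^{-\lambda(\cosh a-1)}\,\mathbf E\,u(z+Y).$$

Expanding $\phi$ at $1$ gives $\lambda(\cosh a-1)=\frac12+\frac{\chi a^2}8+O(a^4)$. Also,

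$$\mathbf EY=-a/6+O(|a|^3),\qquad\mathbf EY^2=1+O(a^2),\qquad\mathbf Ee^{\pm Y}=e^{\lambda(\cosh a-1)}=O(1).$$

By Taylor's theorem,

$$\ln\frac{P^\eta u}u=-\frac12-\frac{\chi a^2}8-\frac a6\frac{u'}u+\frac{u''}{2u}+O(\xi^3).$$

Substituting the value of $a$ gives (5). □

**Theorem 4** If $T\gamma^2\le\gamma^{-2/5}$, then $\mathrm{opt}_2(T,\Delta)=\Theta(\Gamma)=\Theta\big(e^{-T\gamma^2/2}(1+T\gamma^2)^{-1/(2p_0)}\big)$.

*Proof.* The two expressions have the same order, since $\ln\rho=-\gamma^2/2+O(\gamma^4)$ and $p=p_0+O(\gamma^2)$. It remains to prove the lower bound. If $\gamma$ exceeds a positive constant, then $T=O(1)$, and reporting the label with independent noise of rate $(1-\gamma)/2$ forces error $\Omega(1)$. So assume that $\gamma$ is small, and let $\tilde O$ hide powers of $\ln(1/\gamma)$.

Put $\kappa=\gamma^{2/5}$. Divide the iterations into blocks of length $M=\lfloor(1-5\kappa)/\gamma^2\rfloor$, the last possibly shorter. Since $T\gamma^2\le1/\kappa$, the number of blocks is $n=T\gamma^2+O(1)$. Each block will simulate one step of Lemma 3 for the family of Lemma 5.

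At the start of a block, group the points by the value of $\eta$ that the rule assigns to them. There are $K=\tilde O(1)$ groups. Their parameters satisfy $|a_i|=O(1)$, $1/|a_i|=\tilde O(\kappa^{-1/2})$ and $\lambda_i=\tilde O(1/\kappa)$. Group $i$ has a clock $s_i$, initially $0$. To *advance* it by $\ell$ means to add $\ell$ to $s_i$ and to perform on the group the Poisson experiment with means $\ell\lambda_ie^{ya_i}$.

*The weak learner.* Let group $i$ have mass $q_i$ and bias $b_i$ under $D_t$. If some group satisfies (6), return its indicator. Otherwise, among the groups with $q_i\ge\kappa/K$, choose one that minimizes $e^{s_i/\kappa^2}/q_i$. Advance its clock by

$$\ell=(1+\kappa)\,g(\alpha)/q_i=\tilde O(\kappa^4),$$

and return the indicator of the points of this group whose new count is positive.

*The gain.* In the second case, the failure of (6) gives $|b_i|=\tilde O(\kappa^2)$. Also $\ell\lambda_i=\tilde O(\kappa^3)$. So the returned set contains $D_t$-mass

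$$\tfrac12q_i\ell\lambda_ie^{ya_i}\big(1+\tilde O(\kappa^2)\big)$$

of label $y$. Its bias is $x=a_i(1+\tilde O(\kappa^{3/2}))$, and its mass $q$ satisfies

$$q\,g(x)=q_i\ell\,\big(1+\tilde O(\kappa^{3/2})\big)\ge g(\alpha).$$

Hence the gain is at least $\Delta$.

*The clocks.* Let $W=\sum_ie^{s_i/\kappa^2}$. The eligible groups have total mass at least $1-\kappa$, so the chosen group has $e^{s_i/\kappa^2}\le q_iW/(1-\kappa)$. Since $\ell/\kappa^2\le\kappa$, an iteration increases $W$ by at most

$$\frac{q_iW}{1-\kappa}\cdot\frac{(1+\kappa)\ell}{\kappa^2}\le\frac{(1+4\kappa)\gamma^2}{\kappa^2}\,W.$$

Throughout the block, therefore, $s_i\le\kappa^2\ln K+(1+4\kappa)M\gamma^2\le1$. At its end, the weak learner advances every clock to $1$.

*The error.* Fix any play of the game. Under $D$, a point's total count in a block is the outcome of $P^\eta$. Given the total, its division among the advances is multinomial and does not depend on the label. So all the counts together predict the label no better than the $n$ totals do. Every $h_t$ is a function of the counts. By Lemma 3, the error is $\Omega(e^{-n/2}n^{-1/(2p_0)})$, as required. □

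Solving for $T$ gives the number of iterations.

**Corollary 5** Let $1\le\ln(1/\varepsilon)\le\gamma^{-1/3}$. With binary weak hypotheses, the least number of iterations that guarantees error $\varepsilon$ is

$$\frac1{\gamma^2}\Big(2\ln\frac1\varepsilon-\frac1{p_0}\ln\ln\frac1\varepsilon\pm O(1)\Big).$$

Here $1/p_0=9/10$ for the Gini index, where $\gamma^2=\Delta$, and $1/p_0=3/4$ for Shannon's entropy.

## 6 Summary and Future Work

We have determined the optimal error of boosting under a guarantee on the information gain, up to a constant factor, and attained it with smooth distributions. The edge and the three standard entropy functions share one exponential rate but have four different polynomial factors. In the number of iterations, this difference appears in the second-order term.

Several questions remain. For binary hypotheses with $\gamma$ fixed and $T\to\infty$, Theorem 4 does not apply, and we know only that the error lies between Freund's bound and $O(\Gamma)$. GainBoost needs $T$ and $\gamma$ in advance, as boost-by-majority does, and we have not analyzed it in the filtering framework. Finally, it outputs a branching program, and we do not know whether a weighted vote can attain the same error.

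## Appendix

*Proof of Lemma 1.* Let $R(x)=u(z-b+x)/u(z-b)$, with even part $R_e$ and odd part $R_o$. Put

$$r=R'(0),\qquad Z=\operatorname{sech}x,\qquad\theta=\tanh x,\qquad s=Z-\rho .$$

Flatness gives $|R^{(j)}(x)|\le\xi^je^{|x|/2}$ for $j\le4$. We bound $ZR(x)$ by a linear combination of $1$, $\theta$ and $\phi(Z)$, and then average using (1).

*Expansion in $s$.* Let $x_*=1+\operatorname{artanh}\gamma_0$. Suppose that an even function $F$ and its first $2j$ derivatives are $O(M)$ on $[-x_*,x_*]$. Then its first $j$ derivatives with respect to $Z$ are $O(M)$ there. This follows by iterating the identities

$$\frac{dF}{dZ}=-\frac{F'(x)\cosh^2x}{\sinh x},\qquad\frac{F'(x)}x=\int_0^1F''(yx)\,dy .$$

We apply this to three functions:

- $Z(R_e(x)-1)$, with $j=2$ and $M=\xi^2$;
- $(R_o(x)-rx)/\sinh x$, with $j=1$ and $M=\xi^2$;
- $x/\sinh x$, with $j=2$ and $M=1$.

Each is $O(M)$ on the whole line, and $|s|=\Omega(1)$ for $|x|>x_*$. So their Taylor estimates at $Z=\rho$ hold for all $x$. The third function has $Z$-derivative $J=\alpha\Lambda/\gamma^2$ at $\rho$. Writing $B=R_o(\alpha)/\sinh\alpha$ and using $Z\sinh x=\theta$, we obtain

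$$\begin{aligned}ZR_e(x)&=\rho R_e(\alpha)+w_0s+O(\xi^2s^2),\\ZR_o(x)&=B\theta+rJ\theta s+O(\xi s^2+\xi^2|\theta s|).\end{aligned}$$

Here $w_0=1+O(\xi^2)$ is the $Z$-derivative of $ZR_e$ at $\rho$. Since $\xi^2|\theta s|\le\xi s^2+\xi^3\theta^2$,

$$ZR(x)=\rho R_e(\alpha)+B\theta+w_0s+rJ\theta s+O(\xi s^2+\xi^3\theta^2).\tag{7}$$

By regularity and compactness, uniformly for $Z\in[0,1]$,

$$\frac{\phi(Z)-\phi(\rho)}{\phi'(\rho)}=s+Ss^2,\quad\text{where}\quad S=\Theta(1)\quad\text{and}\quad S=\frac k{2\rho\gamma^2}+O(|s|).\tag{8}$$

*The cross term.* Let $A\ge1$ be a constant to be chosen, and let $A\xi\le1/2$. By the inequality of arithmetic and geometric means,

$$rJ\theta s\le(1-A\xi)Ss^2+\frac{r^2J^2\theta^2}{4(1-A\xi)S}.$$

By (8), the last term is $N_0\theta^2+O(A\xi^3\theta^2+\xi s^2)$, where

$$N_0=\frac{\rho\,r^2\alpha^2\Lambda^2}{2k\gamma^2}=O(\xi^2).$$

Substituting into (7) gives

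$$ZR(x)\le\rho R_e(\alpha)+B\theta+w_0s+N\theta^2+(1-A\xi+O(\xi))Ss^2 .$$

Here $N=N_0+c_1A\xi^3$, and neither $c_1>0$ nor the implied constant depends on $A$.

Now $\theta^2=1-Z^2\le\gamma^2-2\rho s$. Put $w_1=w_0-2\rho N=1+O(\xi^2)$, and fix $A$ so large that the coefficient of $Ss^2$ is at most $w_1$. Then (8) gives

$$ZR(x)\le\rho R_e(\alpha)+\gamma^2N+B\theta+w_1\frac{\phi(Z)-\phi(\rho)}{\phi'(\rho)}.\tag{9}$$

By continuity, (9) also holds at $x=\pm\infty$, with left side $0$.

*Averaging.* Let $\ell=\cosh b\cdot u(z-b)/u(z)$ and $w=\ell w_1$. Averaging (9) over $x=x_j$ with weights $\pi_j$, we get from (1) that

$$\frac{Pu(z)}{u(z)}\le\ell\big(\rho R_e(\alpha)+\gamma^2N+B\tanh b\big)+w\,\frac{H_b(P)-\phi(\rho)}{\phi'(\rho)}.\tag{10}$$

Let $r_1=u'(z)/u(z)$ and $r_2=u''(z)/u(z)$. Since $b=-\alpha\Lambda r_1=O(\gamma^2\xi)$, we have $r=r_1+O(\xi^3)$ and $R''(0)=r_2+O(\xi^3)$. Also $B=\rho(1+\alpha\Lambda)r_1+O(\xi^2)$. So, up to errors $O(\gamma^2\xi^3)$,

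$$\ell=1-r_1b+\frac{b^2}2,\qquad R_e(\alpha)=1+\frac{\alpha^2r_2}2,$$

$$\gamma^2N=\frac{\rho\,\alpha^2\Lambda^2r_1^2}{2k},\qquad B\tanh b=\rho(1+\alpha\Lambda)r_1b .$$

In particular, $w=1+O(\xi)$. The first term on the right of (10) equals

$$\rho\Big(1+\frac{\alpha^2r_2}2+\frac{\alpha^2\Lambda^2r_1^2}{2k}+\alpha\Lambda r_1b+\frac{b^2}2+O(\gamma^2\xi^3)\Big)=\rho\big(1+\alpha^2\mathcal L_pu(z)+O(\gamma^2\xi^3)\big).$$

The inequality $1+y\le e^y$ completes the proof. □
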